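# The number of tasks needed to tune regularized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization parameter of a classifier is often chosen by validation over a collection of related tasks. For the Lasso and the elastic net with $d$ features, the pseudo-dimension of this problem is known to be of order $d$. For logistic regression, the available guarantees pass through an approximate solution path whose accuracy depends on the task. We give matching upper and lower bounds for the exact $\ell_1$ penalized logistic estimator. For tasks with $n$ examples and $d\le n^{1/3}$ features recorded to precision $1/n$, the pseudo-dimension is of order $d\log n$. For bounded real features, parameters $\lambda\ge1/K$ and Gram eigenvalues at least $1/\kappa$, the minimax number of tasks for accuracy $\varepsilon$ is of order $\varepsilon^{-2}d\log(K+\log\kappa)$, once $K+\log\kappa$ exceeds a multiple of $d^3$. The upper bounds extend to sparse high-dimensional tasks. If neither the sample size nor the conditioning is restricted, no finite number of tasks suffices, even with two bounded features and a fixed compact range of parameters. For the ridge penalty the corresponding order is $\varepsilon^{-2}\log K$, regardless of dimension and conditioning.

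## 1. Introduction

Penalized logistic regression is frequently fitted to many data sets of the same kind, for instance one for each hospital or each disease. It is then natural to choose the regularization parameter from the data sets already analyzed, and to reuse it on new ones. We study how many past data sets this requires. We first describe the framework, which is that of Balcan, Nguyen and Sharma (2023).

A *task* $P$ consists of a training sample and a validation sample of pairs $(x,y)\in\mathbb R^d\times\{-1,1\}$. Only the products $z=yx$ matter. We write $z_1,\dots,z_n$ for the training sample and $z'_1,\dots,z'_{n'}$ for the validation sample. With $\ell(t)=\log(1+e^{-t})$, the estimator is

$$\hat\beta_P(\lambda)=\arg\min_\beta\{L(\beta)+\lambda\|\beta\|_1\},\qquad L(\beta)=\frac1n\sum_{i=1}^n\ell(z_i^\top\beta),\tag{1.1}$$

where $\lambda$ ranges over an interval $\Lambda\subseteq(0,\infty)$. Its validation loss is

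$$h_P(\lambda)=\min\Big\{1,\ \frac1{n'}\sum_{i=1}^{n'}\psi\big(z_i'^\top\hat\beta_P(\lambda)\big)\Big\}.\tag{1.2}$$

Here $\psi$ is the *logistic loss* $\ell$, the *soft error* $1/(1+e^t)$, or the *classification error* $\mathbf 1\{t\le0\}$. The truncation affects only the logistic loss, and takes the place of the usual assumption that validation losses are bounded.

We observe $N$ independent tasks from an unknown distribution on a class $\mathcal P$, and return $\hat\lambda\in\Lambda$. Let $\mathcal R(\lambda)=\mathbb E h_P(\lambda)$. The minimax excess risk is

$$\mathcal E_N=\inf_{\hat\lambda}\ \sup\ \Big\{\mathbb E\,\mathcal R(\hat\lambda)-\inf_{\lambda\in\Lambda}\mathcal R(\lambda)\Big\},$$

the supremum being over all distributions on $\mathcal P$. The pseudo-dimension $\mathrm{Pdim}$ is the largest $q$ for which there are tasks $P_1,\dots,P_q\in\mathcal P$ and thresholds $r_1,\dots,r_q$ such that $(\mathbf 1\{h_{P_j}(\lambda)\le r_j\})_{j\le q}$ takes all $2^q$ values on $\Lambda$.

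The study of such questions goes back to Gupta and Roughgarden (2017); see also Balcan et al. (2021). For penalized regression, the following is known.

(1) For the squared loss, Balcan, Khodak, Sharma and Talwalkar (2022) bounded the pseudo-dimension of tuning the elastic net by $O(d^2)$. Balcan, Nguyen and Sharma (2023) showed that it is $\Theta(d)$, whatever the sample size and the conditioning.

(2) For the logistic loss there is no closed form for the path. Balcan, Nguyen and Sharma (2023) replaced it by the approximate path of Rosset (2005), with step size $\eta$. They bounded the complexity of the approximation and added an error $O(\eta^2)$. Goyal et al. (2026, Appendix C) sharpened these bounds, starting from the same approximation.

The constant in the approximation error in (2), and the admissible step sizes, depend on the tasks. These results therefore leave open how many tasks are needed, and in particular whether the analogue of (1) holds.

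General methods do not answer this question. The framework of Le, Nguyen and Nguyen (2026) concerns semialgebraic objectives. Bounds for Pfaffian functions, as in Karpinski and Macintyre (1997) and Balcan, Nguyen and Sharma (2025), are quadratic in the number of exponentials, which is $n$ in (1.1). We know of no earlier lower bound for the logistic problem.

Let $s\le d$ bound the number of nonzero coefficients along the path. We show the following.

(I) If the features are multiples of $1/\Delta$, then $\mathrm{Pdim}=O(s\log(nd\Delta))$, with no restriction on $\Lambda$ or on the conditioning.

(II) If the features are real and bounded, $\Lambda=[1/K,1]$, and the active Gram matrices have eigenvalues at least $1/\kappa$, then for the two continuous losses

$$\mathcal E_N=O\Big(\sqrt{s\log(d+K+\log\kappa)/N}\Big).$$

(III) Both bounds are optimal, in the ranges given in Section 4. In particular:

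(a) The analogue of (1) is false. The factor $\log n$ multiplies the dimension, even for well-conditioned designs.

(b) Bounded features and a compact $\Lambda$ do not imply any uniform guarantee, even for $d=2$.

(IV) For the ridge penalty, the minimax rate is $\sqrt{(\log K)/N}$.

Several ingredients of the proofs have precedents. The change of variables behind (I) was used by Bartlett and Williamson (1996) for sigmoid networks with discrete inputs. Long regularization paths were built from widely separated scales by Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012). Our lower bounds also use digit extraction, as in Bartlett, Maiorov and Meir (1998), and the recovery of monomials from finite differences of an activation function, as in Mhaskar (1996). The new step is to show that the minimizer of the convex criterion (1.1) can carry out a deep computation on $\lambda$, in which each layer uses at most two features and extracts many bits.

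Sections 2 and 3 contain (I) and (II). Section 4 gives the lower bounds, Section 5 treats the ridge penalty, and Section 6 concludes. The proofs are in the Appendix. Throughout, $C$ and $c$ are positive absolute constants, respectively large and small, whose values may change from line to line.

## 2. Tuning with discrete features

The following assumption is in force in Sections 2–4.

*Assumption 1.*

(i) Each task has at most $d$ features, with values in $[-1,1]$.

(ii) For each $\lambda\in\Lambda$, the minimizer in (1.1) is unique and has at most $s$ nonzero components, where $1\le s\le d$.

*Remark.* Uniqueness makes $h_P$ well defined. It holds if the design has full column rank, or if its columns are in general position (Tibshirani, 2013). One can always take $s=d$.

Genotypes, counts and categorical variables satisfy the next condition, after rescaling, with a small integer $\Delta$.

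*Condition D.* The training and validation samples have at most $n$ examples each, and all feature values are integer multiples of $1/\Delta$.

**Theorem 2.1.** *Under Assumption 1 and Condition D, for any interval $\Lambda$ and each of the three losses,*

$$\mathrm{Pdim}\le Cs\log(2nd\Delta),\qquad \mathcal E_N\le C\sqrt{\frac{s\log(2nd\Delta)}{N}}.$$

This rate, like all our upper bounds, is attained by minimizing the average validation loss of the observed tasks to within $1/N$. The theorem allows $\Lambda=(0,\infty)$ and separable data, for which the path is unbounded.

## 3. Tuning with real-valued features

Theorem 2.1 is linear in the number of bits of the features, and does not apply to real ones. We now give a bound that does. Let $\Sigma=n^{-1}\sum_i z_iz_i^\top$, and let $\Sigma_A$ be its principal submatrix indexed by $A$.

*Condition R.* We have $\Lambda=[1/K,1]$ with $K\ge2$. If $A$ is the support of $\hat\beta_P(\lambda)$ for some $\lambda\in\Lambda$, then $\Sigma_A\succeq I/\kappa$, where $\kappa\ge1$.

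*Remark.* The sample sizes are now unrestricted, and $d>n$ is allowed. Nothing is lost by stopping at $\lambda=1$, since the estimator vanishes for $\lambda\ge1/2$.

The two parameters enter only through

$$M=K+\log\kappa .$$

The main step is to describe the exact path by finitely many representatives.

**Theorem 3.1.** *Suppose that a task satisfies Assumption 1 and Condition R, and let $0<\eta\le1$. Then $\Lambda$ can be partitioned into at most $((d+M)/\eta)^{Cs}$ intervals, possibly degenerate, such that $\|\hat\beta(\lambda)-\hat\beta(\lambda')\|_1\le\eta$ whenever $\lambda$ and $\lambda'$ lie in the same interval.*

The curvature of $L$ is only guaranteed to be of order $e^{-M}$. An argument based on a uniform grid would therefore use exponentially many points in $M$. The partition of Theorem 3.1 depends on the task, and for fixed $s$ its size is polynomial in $M$.

**Theorem 3.2.** *Under Assumption 1 and Condition R, for the logistic loss and the soft error,*

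$$\mathcal E_N\le C\sqrt{\frac{s\log(d+M)}{N}}.$$

Since $\kappa$ appears under two logarithms, the conditioning assumption can be dropped for data of finite precision.

**Corollary 3.3.** *Under Assumption 1 and Condition D, with $\Lambda=[1/K,1]$ and $K\geq 2$, for the logistic loss and the soft error,*

$$\mathcal E_N\le C\sqrt{\frac{s\log(d+K+\log(n\Delta))}{N}}.$$

Thus $O(\varepsilon^{-2}s\log n)$ tasks suffice whenever $d$, $K$ and the number of bits per feature are polynomial in $n$.

## 4. Lower bounds and optimality

Consider tasks $P_1,\dots,P_q$, where $P_j$ has a single validation example $z'_j$. We call them *$G$-shattered* on an interval if, for each $\sigma\in\{-1,1\}^q$, the interval contains a $\lambda$ with

$$\sigma_j\,z_j'^\top\hat\beta_{P_j}(\lambda)\ge G\qquad\text{for all }j.$$

**Theorem 4.1.** *In each case below, there are tasks with at most $s$ features, taking values in $[-1,1]$, that have the stated properties.*

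*(i) Let $s\ge4$, and let $n,S$ be integers with $\min(n,S)\ge\max(C,s^3)$. At least $cs\log\min(n,S)$ tasks are $\sqrt S$-shattered on $[1/(16S),1/(8S)]$. They have at most $n$ examples, their features are multiples of $1/S$, and $\Sigma\succeq I/(100s)$.*

*(ii) Let $s\ge2$, $S\ge1$ and $B\ge\max(C,s^3)$. At least $cs\log B$ tasks are $(S/96)$-shattered on $[1/(8S),1/(4S)]$. They satisfy $\Sigma\succeq S^{-2}e^{-B}I$.*

Part (i) uses small values of $\lambda$ and well-conditioned designs. Part (ii) uses nearly collinear features, and works with $\lambda$ of constant order. Together they account for both terms in $M$.

In the next theorem, $\mathcal P$ is the class of all tasks that satisfy Assumption 1 and the stated condition.

**Theorem 4.2.** *Let $4\le s\le d$, and consider any of the three losses.*

*(i) Under Condition D, suppose that $\min(n,\Delta)\ge\max(C,s^3)$ and $\Lambda\supseteq[1/(16\Delta),1/(8\Delta)]$. Then*

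$$\mathrm{Pdim}\ge cs\log\min(n,\Delta),\qquad \mathcal E_N\ge c\min\Big\{1,\sqrt{\frac{s\log\min(n,\Delta)}N}\Big\}-e^{-\sqrt\Delta}.$$

*(ii) Under Condition R, suppose that $K\ge C$, $\kappa\ge100s$ and $M\ge64s^3$. Then*

$$\mathcal E_N\ge c\min\Big\{1,\sqrt{\frac{s\log M}N}\Big\}-e^{-c\sqrt K}.$$

*The exponential terms are needed only for the logistic validation loss.*

Part (i) matches Theorem 2.1 when $\Delta$ is a fixed positive power of $n$ and $d$ is at most polynomial in $n$. For example, if $\Lambda=(0,\infty)$, $\Delta=n\ge C$ and $4\le s=d\le n^{1/3}$, then

$$\mathrm{Pdim}=\Theta(d\log n).$$

Part (ii) matches Theorem 3.2 when $d$ is at most polynomial in $M$, which is automatic if $s=d$. The number of tasks needed for excess risk $\varepsilon$ is then

$$\Theta\big(\varepsilon^{-2}\,s\log(K+\log\kappa)\big).$$

This holds for all $\varepsilon\le c$ with the soft error, and for $e^{-c\sqrt K}\le\varepsilon\le c$ with the logistic loss.

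**Corollary 4.3.** *Let $\Lambda=[1/K,1]$ for a fixed $K\ge C$. Let $\mathcal P$ consist of all tasks with two features in $[-1,1]$ and nonsingular $\Sigma$. For each of the three losses, $\mathrm{Pdim}=\infty$ and $\mathcal E_N\ge1/100$ for every $N$.*

The dependence on the task in the guarantees (2) of the Introduction therefore cannot be removed by a better analysis or by a different tuning method.

## 5. The ridge penalty

We now replace $\|\beta\|_1$ by $\|\beta\|_2^2$ in (1.1). Let $\Lambda=[1/K,1]$, and let $\mathcal P$ consist of all tasks whose examples lie in the Euclidean unit ball of $\mathbb R^d$.

**Theorem 5.1.** *If $d\ge3$ and $K\ge C$, then for the logistic loss and the soft error,*

$$c\min\Big\{1,\sqrt{\frac{\log K}N}\Big\}-e^{-cK^{1/4}}\ \le\ \mathcal E_N\ \le\ C\sqrt{\frac{\log K}N}.$$

*The exponential term is needed only for the logistic loss.*

The two penalties thus differ substantially. With the ridge penalty, neither the dimension nor the conditioning affects the rate.

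## 6. Conclusions

1. We determined the pseudo-dimension of tuning $\ell_1$ penalized logistic regression for features with logarithmically many bits. In the range of Theorem 4.2 it is of order $d\log n$, against $d$ for least squares.

2. For real features, we determined the minimax number of tasks for both penalties. Conditioning enters the $\ell_1$ problem only through $\log\log\kappa$, but it cannot be ignored.

3. Some questions remain. Our bounds are not shown to match when $s^3$ exceeds the other parameters, or when $d$ is superpolynomial in them. We also do not determine the pseudo-dimension in terms of $n$ and $d$ alone for features of unlimited precision. Finally, our results are statistical. Exact minimization of the validation loss is NP-hard already for the Lasso (Sharma, 2026).

## Appendix

We use the following bound of Milnor (1964, Theorem 3). A subset of $\mathbb R^k$ defined by $t$ weak polynomial inequalities of degree at most $r$ has at most

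$$(2+tr)^k\tag{A.1}$$

connected components. Its projection on a coordinate axis is therefore a union of at most that many intervals. We also note that at most $\Pi=(2d+1)^s$ vectors in $\{-1,0,1\}^d$ have $s$ or fewer nonzero entries.

**Proof of Theorem 2.1.** Fix a task and a compact interval $J\subseteq\Lambda$. Let $\sigma\in\{-1,0,1\}^d$ have support $A$, with $|A|\le s$. Consider the pairs $(\lambda,\beta)$ such that $\lambda\in J$, $\beta$ vanishes outside $A$, and

$$\sigma_j\beta_j\ge0,\quad \partial_jL(\beta)=-\lambda\sigma_j\quad(j\in A),\qquad |\partial_jL(\beta)|\le\lambda\quad(j\notin A).\tag{A.2}$$

These are the optimality conditions for (1.1). The union of these sets over $\sigma$ is therefore the graph of $\hat\beta$ over $J$.

Substitute $v_j=\exp(\sigma_j\beta_j/\Delta)$ for $j\in A$. The sign constraints become $v_j\ge1$. By Condition D, each example $z$ satisfies $e^{z^\top\beta}=a_z(v)/b_z(v)$ for monomials $a_z,b_z$ of degree at most $s\Delta$. Hence

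$$-\ell'(z^\top\beta)=\frac{b_z}{a_z+b_z}.$$

After multiplication by the positive common denominator, (A.2) consists of at most $3d$ weak polynomial inequalities in $(\lambda,v)$, of degree at most $ns\Delta+1$.

Fix a threshold $r<1$; for $r\ge1$ the condition $h_P\le r$ always holds. For the logistic loss, $h_P\le r$ is the inequality

$$\prod_{z'}(a_{z'}+b_{z'})\le e^{n'r}\prod_{z'}a_{z'}.$$

For the soft error it is $\sum_{z'} b_{z'}/(a_{z'}+b_{z'})\le n'r$. Each amounts to one more polynomial inequality of degree at most $ns\Delta$. For the classification error, we treat each of the $n'$ events $a_{z'}\le b_{z'}$ separately.

In all three cases, (A.1) and a union over $\sigma$ show that $\{\lambda\in J:h_P(\lambda)\le r\}$ has at most $Q=(2nd\Delta)^{Cs}$ boundary points.

Suppose that $q$ tasks realize all $2^q$ patterns, and choose $J$ to contain a witness for each pattern. Then $2^q\le2qQ+1$, so $q\le C\log Q$. For $[0,1]$-valued functions, the expected uniform deviation of empirical means is at most $C\sqrt{(1+\mathrm{Pdim})/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This gives the bound on $\mathcal E_N$. ∎

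**Proof of Theorem 3.1.** Comparison with $\beta=0$ gives $\|\hat\beta(\lambda)\|_1\le K$. The minimizers are unique and lie in a compact set, so the path is continuous. Put

$$\gamma=\frac{\eta}{3d\Pi},\qquad \zeta=\frac{\gamma}{16s\kappa e^K}.$$

*Step 1: polynomial approximation.* Suppose that a function is analytic and bounded by one inside the Bernstein ellipse of parameter $\rho>1$. It is then within $2\rho^{-r}/(\rho-1)$ of a polynomial of degree $r$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).

The function $\ell'(w)=-1/(1+e^w)$ is bounded by one on $|\operatorname{Im}w|\le\pi/2$. We can therefore apply this result to $\ell'(K\,\cdot)$ with $\rho=1+1/K$. It follows that $\ell'$ is within $\zeta$, on $[-K,K]$, of a polynomial of degree

$$r=\lceil K\log_2(2K/\zeta)\rceil\le((d+M)/\eta)^C.$$

Substituting this polynomial in $\partial_jL$ gives polynomials $g_j$ of degree at most $r$ such that $|g_j-\partial_jL|\le\zeta$ on $\{\|\beta\|_1\le K\}$.

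*Step 2: thin sets that contain the path.* Let $\sigma$ be a sign vector that occurs on the path, with support $A$. Let $Y_\sigma$ be the set of $(\lambda,\beta)\in\Lambda\times\mathbb R^A$ such that

$$\sigma^\top\beta\le K,\qquad \sigma_j\beta_j\ge0,\qquad |g_j(\beta)+\lambda\sigma_j|\le\zeta\quad(j\in A).$$

We extend $\beta$ by zero outside $A$. By (A.2), these sets cover the graph of the path.

If $(\lambda,\beta)$ and $(\lambda,\beta')$ both lie in $Y_\sigma$, then $|\partial_jL(\beta)-\partial_jL(\beta')|\le4\zeta$ for $j\in A$. Since $\ell''\ge e^{-K}/4$ on $[-K,K]$, Condition R gives

$$\frac{e^{-K}}{4\kappa}\|\beta-\beta'\|_2^2\le(\beta-\beta')^\top\big(\nabla L(\beta)-\nabla L(\beta')\big)\le4\zeta\sqrt s\,\|\beta-\beta'\|_2 .$$

Each section of $Y_\sigma$ at a fixed $\lambda$ therefore has diameter at most $\gamma$.

*Step 3: the partition.* Cover $[-K,K]$ by at most $2K/\gamma+2$ cells $I_i=[i\gamma,(i+1)\gamma]$. Define

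$$U_{\sigma,j,i}=\{\lambda:\ (\lambda,\beta)\in Y_\sigma\text{ for some }\beta\text{ with }\beta_j\in I_i\}.$$

By (A.1), this is a union of at most $(2+(3s+5)r)^{s+1}$ intervals. Cut $\Lambda$ at all their endpoints, and keep each endpoint as a separate piece. The number of pieces is at most

$$1+4\Pi d\,(2K/\gamma+2)\,(2+(3s+5)r)^{s+1}\le((d+M)/\eta)^{Cs}.$$

Fix a piece $J$ and a coordinate $j$. Each $U_{\sigma,j,i}$ either contains $J$ or is disjoint from it. By Step 2, for each $\sigma$ at most three values of $i$ give a set containing $J$. Hence $\hat\beta_j(J)$ lies in a union of at most $3\Pi$ cells.

By continuity, $\hat\beta_j(J)$ is an interval. Its length is therefore at most $3\Pi\gamma=\eta/d$, however often the sign vector changes on $J$. Summing over $j$ completes the proof. ∎

**Proof of Theorem 3.2.** Both losses are 1-Lipschitz. Thus $h_P$ varies by at most $\eta$ on each of the at most $Q(\eta)=((d+M)/\eta)^{Cs}$ intervals of Theorem 3.1.

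Given $N$ tasks, number the intervals of each task from left to right. Let $\iota_t(\lambda)$ be the number of the interval of task $t$ that contains $\lambda$, and put $\bar\iota=N^{-1}\sum_t\iota_t$. All the $\iota_t$ are nondecreasing and integer-valued. Consequently, if $|\bar\iota(\lambda)-\bar\iota(\lambda')|\le\eta^2$, then at most $\eta^2N$ tasks place $\lambda$ and $\lambda'$ in different intervals. In that case

$$\frac1N\sum_{t=1}^N\big(h_{P_t}(\lambda)-h_{P_t}(\lambda')\big)^2\le2\eta^2 .$$

Group the parameters according to $\lfloor\bar\iota/\eta^2\rfloor$. This gives an empirical $L_2$ cover of radius $\sqrt2\,\eta$ and size at most $2Q(\eta)/\eta^2$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) now give

$$\mathbb E\sup_\lambda\Big|\frac1N\sum_th_{P_t}(\lambda)-\mathcal R(\lambda)\Big|\le\frac C{\sqrt N}\int_0^1\sqrt{\log\frac{2Q(\eta)}{\eta^2}}\,d\eta.\tag{A.3}$$

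The integral is at most $C\sqrt{s\log(d+M)}$. The expected excess risk of the empirical minimizer is at most twice the left side. ∎

**Proof of Corollary 3.3.** The active columns of a unique minimizer are linearly independent. Otherwise, the criterion would be locally affine along a null direction of these columns, and hence locally constant along it by optimality.

If the training sample has size $n_0\le n$, then $n_0\Delta^2\Sigma_A$ is a positive definite integer matrix. Its determinant is at least one and its trace is at most $sn\Delta^2$. Condition R therefore holds with $\kappa=(sn\Delta^2)^s$, and Theorem 3.2 applies. ∎

**Proof of Theorem 4.1.** We describe a training sample by a list of linear forms $r(b)$, called *rows*, with rational weights $\omega_r$ that sum to one. The example corresponding to a row is its coefficient vector divided by $S$. The weights are realized by repeating examples. Then

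$$\hat\beta(\mu/S)=S\arg\min_b\Phi(b),\qquad \Phi(b)=\sum_r\omega_r\,\ell(r(b))+\mu\|b\|_1 .$$

We locate the minimizer by the following fact.

*Fact 1. Let $u$ be a system of linear coordinates for $b\in\mathbb R^k$. Let $e\mapsto u(e)$ be continuous on $[-\xi,\xi]^k$, and suppose that all components of $b$ are positive on its image. If $\partial\Phi/\partial u_j$ has the sign of $e_j$ at $u(e)$ whenever $|e_j|=\xi$, then the image contains a global minimizer of $\Phi$.*

*Proof of Fact 1.* The function $\Phi$ is smooth on the positive orthant. The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a cube to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component has opposite signs on the two $j$th faces. Apply it to $e\mapsto\nabla_u\Phi(u(e))$. A stationary point of a convex function is a global minimizer.

*Proof of part (i).* Let $l=\lfloor s/2\rfloor-1$. Let $m=2^a+2$, where $a$ is the largest integer such that

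$$C_1s^2m^9\le\min(n,S).\tag{A.4}$$

The absolute constant $C_1$ is chosen large relative to the constant $C_0$ below. Since $s^2\le\min(n,S)^{2/3}$, we have $a\ge c\log\min(n,S)$. We construct $la$ tasks.

*Step 1: encoding the signs in $\mu$.* Identify each digit $k\in\{1,\dots,m-2\}$ with a vector of $a$ signs. A vector of $la$ signs is then a string $k_1,\dots,k_l$. Define

$$y_l=\tfrac12,\qquad y_{i-1}=(k_i+y_i)/m .$$

All the $y_i$ lie in $[1/m,1-1/m]$.

The function $\frac14\ell(2\tau)+\frac14\ell(x)+\mu(\tau+x)$ is minimized at

$$\tau^*=\tfrac12\log\Big(\frac1{2\mu}-1\Big),\qquad x^*=\log\Big(\frac1{4\mu}-1\Big).$$

For $\mu\in[1/16,1/8]$ we have $0.54<\tau^*<0.98$, and the ratio $x^*/\tau^*$ takes every value in $[0,1]$. Choose $\mu$ so that $x^*=y_0\tau^*$. This choice depends only on the signs, and is the same for all tasks.

*Step 2: a network that reads one sign.* Fix $i_0\le l$ and one of the $a$ signs of the digit $k_{i_0}$. Put $p=2i_0$ and $X_0=x$. For $i=1,\dots,i_0$, define

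$$u_{2i-1}=\max_kE_k,\qquad u_{2i}=\max_k(E_k+\phi_k),\qquad X_i=u_{2i}-u_{2i-1},$$

where $k$ ranges over the digits and

$$E_k=2m^2\big(2kmX_{i-1}-k(k+1)\tau\big).$$

For $i<i_0$ we take $\phi_k=mX_{i-1}-k\tau$. For $i=i_0$ we take $\phi_k=\pm\tau$, according to the chosen sign of $k$.

Evaluate this network at $(\tau^*,x^*)$. If $X_{i-1}=y_{i-1}\tau^*$, then

$$E_k-E_{k-1}=4m^2\tau^*(k_i+y_i-k).$$

Hence $E_{k_i}$ exceeds every other $E_k$ by at least $2m$. The $\phi_k$ differ from one another by at most $m$. Both maxima are therefore attained at $k_i$, with a gap of at least $m$, and $X_i=\phi_{k_i}$. By induction, $X_i=y_i\tau^*$ for $i<i_0$, and $u_p-u_{p-1}=\pm\tau^*$ has the required sign.

Write the network as $u_j=F_j:=\max_kf_{jk}$. Each $f_{jk}$ is an integer linear form in $\tau,x,u_1,\dots,u_{j-1}$. Put $U=12m^4$. The $\ell_1$ norm of the coefficients of each form, and its absolute value in the above evaluation, are at most $U-1$.

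*Step 3: the training sample.* Use the $p+2\le s$ coefficients $b=(x,b_0,\dots,b_p)$, and the linear coordinates

$$x,\qquad \tau=\sum_{j=0}^pb_j,\qquad u_j=4U(2pb_j-\tau)\quad(1\le j\le p).$$

Let $R=C_0pm$ for a large integer $C_0$, and let $S_0=\lfloor S/4\rfloor$. There are four groups of rows. Each group has total weight $1/4$, divided equally among its rows.

1. The row $2\tau$.
2. The row $x$.
3. For each $j\le p$, the row $\theta_j-Ru_j$ and the rows $\theta_j+R(u_j-2f_{jk})$ for all $k$, where $\theta_j=20jRU\tau$.
4. For each component $v$ of $b$, the two rows $S_0(2(\tau+x)\pm v)$.

All coefficients are integers. Those of the third group are at most $CpRU^2\le S$ in absolute value, by (A.4). The features are therefore multiples of $1/S$ in $[-1,1]$. The weights can be realized with at most $8pm(p+2)\le n$ examples. The fourth group alone gives

$$\Sigma\succeq\frac{(S_0/S)^2}{4(p+2)}\,I\succeq\frac I{100s}.$$

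In particular, the minimizer is unique for every $\lambda>0$.

*Step 4: locating the minimizer.* Let $\xi=e^{-R}$, and consider the points

$$\tau=\tau^*+e_\tau,\qquad x=x^*+e_x,\qquad u_j=F_j(\tau,x,u_1,\dots,u_{j-1})+e_j,$$

with all errors in $[-\xi,\xi]$. By induction on $j$, every variable and every form differs from its value in Step 2 by at most $U^p\xi\le1/(8m)$.

It follows that $\tau\in[1/2,1]$, $0<x\le1$ and $|u_j|,|f_{jk}|\le U$. Each maximum retains a gap of at least one. Moreover $0<b_j<\tau/p$ for $j\ge1$, so $b_0>0$. The penalty thus equals $\mu(\tau+x)$, and does not depend on the $u_j$.

Every row of the third group has a value $r\ge7RU$. For such a row, $-\ell'(r)=e^{-r}(1+O(\xi^2))$. Apart from their common weight, the rows with index $j$ contribute to $\partial\Phi/\partial u_j$ the amount

$$R\,e^{-\theta_j+RF_j}\big(2\sinh(Re_j)+O(m\xi^2)\big).$$

Here we used that $e^{2R(f_{jk}-F_j)}\le\xi^2$ for each non-maximal form. If $|e_j|=\xi$, this amount has the sign of $e_j$ and absolute value at least

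$$\xi e^{-\theta_j-RU}.\tag{A.5}$$

Rows with a smaller index do not involve $u_j$. Since $\theta_{j+1}-\theta_j\ge10RU$, the rows with a larger index contribute at most

$$2pmRU\,e^{-\theta_j-7RU},$$

which is less than a quarter of (A.5).

Rows of the fourth group have values at least $S/10$. They contribute at most $Se^{-S/10}$ to any partial derivative. By (A.4),

$$Se^{-S/10}\le\frac{\xi e^{-21pRU}}{16pm}.$$

The common weight in the third group is at least $1/(4pm)$, so this is at most a quarter of the weighted value of (A.5). The sign condition of Fact 1 therefore holds for each $u_j$.

If $|e_\tau|=\xi$ or $|e_x|=\xi$, the first two groups and the penalty give a partial derivative of the correct sign and of size at least $\xi/40$. The other groups contribute at most $22pRUe^{-7RU}+Se^{-S/10}<\xi/40$. Fact 1 now applies.

*Step 5: validation.* Take as validation example the coefficient vector of $b_p-b_{p-1}$. Its margin is

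$$S(b_p-b_{p-1})=\frac{S(u_p-u_{p-1})}{8pU}.$$

This has the required sign, and its absolute value is at least $S/(32pU)\ge\sqrt S$, by (A.4). Part (i) follows.

*Proof of part (ii).* Let $p=s-1$. Let $m=5^a$ be the largest power of five with $C_1s^2m^3\le B$. Then $a\ge c\log B$. We construct $pa$ tasks.

*Step 1: encoding the signs in $\mu$.* Let $T_k$ be the Chebyshev polynomials, so that $T_k(\cos\varphi)=\cos k\varphi$. An interval of length $10\pi/3$ contains an interval of length $2\pi/3$ on which $\cos\ge1/2$, and another on which $\cos\le-1/2$. Start from $[-\pi/3,\pi/3]$ and repeatedly multiply by five. For any signs $\sigma_i$, this yields a point $t\in[1/2,1]$ with

$$\sigma_iT_{5^i}(t)\ge\tfrac12\qquad(1\le i\le pa).$$

Set $\mu=-\ell'(t)/2$, which lies in $[1/8,1/4]$.

For task $i$, write $T_{5^i}=f_p\circ\dots\circ f_1$ with $f_j\in\{T_1,T_5,T_{25},\dots,T_m\}$. Each $f_j$ is odd and maps $[-1,1]$ into itself. The absolute values of its coefficients sum to at most $3^m$.

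*Step 2: approximating $f_j$.* Put

$$\xi=2^{-C_0pm^2},\qquad \eta=\xi^2,\qquad \delta=\xi^{4m},$$

and let $\chi(v)=4\ell'(v)=-2+2\tanh(v/2)$.

*Fact 2. For each $j$ there are $w_{j0},\dots,w_{jm}$, with $\sum_\nu|w_{j\nu}|\le\xi^{-3m}$, such that*

$$\Big|\sum_{\nu=0}^mw_{j\nu}\,\chi(\nu\eta v)+2f_j(v)\Big|\le\xi/4\qquad(|v|\le2).$$

*Proof of Fact 2.* The odd derivatives of $\tanh$ at zero are nonzero integers. Hence $|\chi^{(k)}(0)|\ge2^{-k}$ for odd $k$. Cauchy's estimate gives $|\chi^{(k+1)}|\le C(k+1)!$ on $[-1,1]$. By the mean value theorem for finite differences, for $k\le m$,

$$\sum_{\nu=0}^k(-1)^{k-\nu}\binom k\nu\chi(\nu\eta v)=(\eta v)^k\chi^{(k)}(\tilde v),\qquad|\tilde v|\le2m\eta .$$

For odd $k$, division by $\eta^k\chi^{(k)}(0)$ gives $v^k$ with error at most $Cm4^m(m+1)!\,\eta$. Combine these expressions using the coefficients of $-2f_j$. The total error is at most $Cm12^m(m+1)!\,\eta\le\xi/4$. The absolute values of the weights sum to at most $2\cdot12^m\eta^{-m}\le\xi^{-3m}$.

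*Step 3: the training sample.* Use coefficients $b_0,\dots,b_p$. Let $\pi_p=1/4$, and $\pi_j=1/(4p)$ for $1\le j<p$. Take the coordinates

$$u_0=\sum_{j=0}^pb_j,\qquad u_j=8(b_j/\pi_j-u_0).$$

The row $u_0$ has weight $1/2$. Level $j$, for $1\le j\le p$, consists of the $m+3$ rows

$$\nu\eta u_{j-1}+\delta^2w_{j\nu}u_j\quad(0\le\nu\le m),\qquad \delta u_j,\qquad-\delta u_j .$$

Each has a weight $\omega_j$ proportional to $\delta^{3j}$, normalized so that the levels have total weight $1/2$.

As forms in $b$, these rows have coefficients at most $32p(m\eta+\delta^2\xi^{-3m}+\delta)\le1$ in absolute value. We also have $\|b\|_1\le3\|u\|_\infty$ and $\omega_p\ge\delta^{3p}/(2p(m+3))$. The rows $u_0$ and $\pm\delta u_j$ therefore give

$$\Sigma\succeq\frac{\omega_p\delta^2}{9S^2}\,I\succeq S^{-2}e^{-B}I,$$

provided that $C_1$ is large relative to $C_0$.

*Step 4: locating the minimizer.* Consider the points $u_0=t+e_0$, $u_j=f_j(u_{j-1})+e_j$, with $|e_j|\le\xi$. Since $|f_j'|\le12^m$ on $[-2,2]$, induction gives

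$$|u_j-f_j\circ\dots\circ f_1(t)|\le24^{mj}\xi\le\tfrac14 .$$

Thus $u_0>1/4$ and $|u_j|\le2$. It follows that $0<b_j<2\pi_ju_0$ for $j\ge1$, and so $b_0>0$. The penalty equals $\mu u_0$.

Let $H_j$ be the sum of $\ell$ over the rows of level $j$. The function $\chi$ is 1-Lipschitz, with $\chi'(0)=1$. By Fact 2,

$$\frac{\partial H_j}{\partial u_j}=\frac{\delta^2}4(2e_j+\rho_j),\qquad|\rho_j|\le\frac\xi4+2\delta^2\xi^{-6m}+C\delta\le\xi .$$

If $|e_j|=\xi$, this derivative has the sign of $e_j$ and size at least $\delta^2\xi/4$. The only other rows involving $u_j$ are those of level $j+1$. They satisfy $|\partial H_{j+1}/\partial u_j|\le1$, and their relative weight is $\delta^3<\delta^2\xi/4$.

If $|e_0|=\xi$, the row $u_0$ and the penalty contribute $(\ell'(u_0)-\ell'(t))/2$ to $\partial\Phi/\partial u_0$. This has the sign of $e_0$ and size at least $\xi/20$. The remaining rows contribute at most $m\eta<\xi/20$.

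By Fact 1, the minimizer satisfies $\sigma_iu_p\ge1/4$. The form $u_p/24$ has coefficients in $[-1,1]$. Taking it as the validation example gives a margin of the required sign and of size at least $S/96$. ∎

**Proof of Theorem 4.2 and Corollary 4.3.** We use a version of Assouad's argument.

*Fact 3. Suppose that $q$ tasks are $G$-shattered on $\Lambda$, with $G\ge1$. Suppose that $\mathcal P$ contains them, with either validation label. Then $\mathrm{Pdim}\ge q$ and*

$$\mathcal E_N\ge\tfrac1{64}\min\{1,\sqrt{q/N}\}-e^{-G}.$$

*The last term is needed only for the logistic loss.*

*Proof of Fact 3.* Put $\bar\psi=\min(1,\psi)$. For all three losses, $\bar\psi(t)+\bar\psi(-t)\ge1$. For $t\ge G$,

$$\bar\psi(t)<\tfrac12<\bar\psi(-t),\qquad\bar\psi(-t)-\bar\psi(t)\ge0.46,\qquad \bar\psi(t)+\bar\psi(-t)\le1+\rho,$$

where $\rho=e^{-G}$ for the logistic loss and $\rho=0$ otherwise. The first of these gives $\mathrm{Pdim}\ge q$.

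Let $g_j(\lambda)$ be the validation margin of task $j$, and let $\alpha=\frac1{16}\min\{1,\sqrt{q/N}\}$. Draw $\sigma$ uniformly from $\{-1,1\}^q$. To generate a task, choose $j$ uniformly. Multiply its validation example by $\sigma_j$ with probability $1/2+\alpha$, and by $-\sigma_j$ otherwise. The risk is

$$\mathcal R_\sigma(\lambda)=\frac1q\sum_{j=1}^q\Big[\frac{\bar\psi(g_j)+\bar\psi(-g_j)}2+\alpha\sigma_j\big(\bar\psi(g_j)-\bar\psi(-g_j)\big)\Big].$$

By shattering, $\inf_\lambda\mathcal R_\sigma\le(1+\rho)/2-0.46\alpha$.

The laws of the $N$ observations under two sign vectors that differ in one coordinate have Kullback–Leibler divergence at most $16\alpha^2N/q$. By Pinsker's inequality, their total variation distance is below $0.18$. Every procedure therefore has average risk at least $1/2-0.18\alpha$. Subtracting proves Fact 3.

Part (i) of Theorem 4.2 follows from Fact 3 and Theorem 4.1(i), with $S=\Delta$.

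For part (ii), there are two cases. If $K\ge\log\kappa$, apply Theorem 4.1(i) with $n=S=\lfloor K/16\rfloor\ge M/64$. If $K<\log\kappa$, apply Theorem 4.1(ii) with $S=K/8$ and $B=\frac12\log\kappa\ge M/4$. In the second case $S^2e^B\le(\log\kappa)^2\sqrt\kappa\le\kappa$. In both cases we obtain $cs\log M$ tasks that satisfy Condition R and are $c\sqrt K$-shattered on $[1/K,1]$.

For Corollary 4.3, apply Theorem 4.1(ii) with $s=2$ and $S=K/8$, and let $B\to\infty$. Fact 3 gives $\mathcal E_N\ge1/64-e^{-K/768}\ge1/100$. ∎

**Proof of Theorem 5.1.**

*Upper bound.* The equation $\nabla L(\hat\beta)+2\lambda\hat\beta=0$ gives $\|\hat\beta\|_2\le K/2$. Differentiating it, we obtain

$$\Big\|\frac{d\hat\beta}{d\lambda}\Big\|_2=\big\|2(\nabla^2L+2\lambda I)^{-1}\hat\beta\big\|_2\le K^2/2 .$$

Hence (A.3) applies with $Q(\eta)=\lceil K^2/\eta\rceil$.

*Lower bound.* Let $b^*(\mu)\in\mathbb R^3$ minimize

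$$\Phi_0(b)=\tfrac12\ell(b_1)+\tfrac12\ell(b_2/2)+\mu\|b\|_2^2 .$$

Then $b_1^*,b_2^*>0$ and $b_3^*=0$. The ratio $b_2^*/b_1^*$ is continuous in $\mu$. It tends to $1/2$ as $\mu\to\infty$, and to $2$ as $\mu\to0$. It therefore takes every value in $[1,3/2]$ on a fixed interval $[\mu_-,\mu_+]\subset(0,\infty)$, on which $b_1^*\ge c$.

Let $m=2^q$ be the largest power of two not exceeding $K^{1/20}$. For $1\le k\le m$, choose $\mu_k\in[\mu_-,\mu_+]$ at which the ratio equals $1+k/(2m)$. Given signs $\sigma_1,\dots,\sigma_m$, put $\sigma_0=0$ and

$$r_i(b)=m^2\Big[\Big(1+\frac{i-1/2}{2m}\Big)b_1-b_2\Big]+(\sigma_i-\sigma_{i-1})b_3,\qquad \Phi=\Phi_0+m^{-5}\sum_{i=1}^m\ell(r_i).$$

Each $r_i$ has norm at most $4m^2$. The gradient of $\Phi-\Phi_0$ thus has norm at most $4m^{-2}$. By strong convexity, the minimizer $b$ of $\Phi$ at $\mu_k$ is within $Cm^{-2}$ of $b^*(\mu_k)$. Hence

$$r_i(b)=\tfrac12mb_1^*\,(i-k-\tfrac12)+O(1).$$

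This is at most $-cm$ for $i\le k$, and at least $cm$ for $i>k$. Stationarity in $b_3$ now gives

$$2\mu_kb_3=m^{-5}\sum_{i=1}^m\frac{\sigma_i-\sigma_{i-1}}{1+e^{r_i(b)}}=m^{-5}\big(\sigma_k+O(me^{-cm})\big).$$

Therefore $\sigma_kb_3\ge cm^{-5}$.

To obtain a task, repeat each of the rows $b_1$ and $b_2/2$ exactly $m^5$ times, and each $r_i$ twice. Divide all rows by $S=\sqrt{\mu_-K/2}$. For $K\ge C$, the examples lie in the unit ball. At

$$\lambda_k=\frac{m^5}{m^5+m}\cdot\frac{\mu_k}{S^2}\in[1/K,1]$$

the estimator equals $Sb$. The validation example $(0,0,1)$ then has a margin of sign $\sigma_k$ and size at least $cK^{1/4}$.

The $\lambda_k$ do not depend on the signs. For task $j\le q$, let $\sigma_k$ encode the $j$th binary digit of $k-1$. These $q\ge c\log K$ tasks are $cK^{1/4}$-shattered. Fact 3, whose proof does not involve the penalty, completes the argument. ∎
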